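# Marginal States above the Gardner Threshold: Ising p-spin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Thouless–Anderson–Palmer (TAP) states of a typical sample of the Gaussian Ising $p$-spin model in zero field. The states are the nonzero free-energy minima that satisfy Plefka's condition, weighted with a Parisi parameter $u$. For every $p\ge3$, every temperature and every $0\le u<u_G$, we prove that the states whose Hessian has a given gap carry an exponentially small fraction of the weight. Below the dynamical temperature, $u_G$ is exactly the Gardner point, where the one-step replicon vanishes. The same conclusion holds for the unweighted count in every finite mixture with $\xi''(0)\neq1$, including the low-temperature Sherrington–Kirkpatrick (SK) model. The proof requires no knowledge of the complexity. For large $p$ at fixed temperature, $u\le p^{-1/4}$, and self-overlaps in a window containing the stable one-step branch, we also prove that the threshold is sharp. Typical states are gapped for $u>u_G$, and have exactly one vanishing eigenvalue, isolated from the rest of the spectrum, for $u<u_G$.

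## I. Introduction

The metastable states of a mean-field spin glass are minima of the TAP free energy [2]. A minimum can be gapped, or it can be marginal, with a Hessian eigenvalue that tends to zero as the system grows. Gapped states survive small perturbations, and the one-step cavity method rests on this property. It is therefore important to know which kind is typical.

Crisanti, Leuzzi and Rizzo [1] proposed an answer for the Ising $p$-spin model. The annealed count of Bray, Moore and Rieger [3] has a supersymmetric (SUSY) saddle point and a non-SUSY one. These cross at the Gardner threshold [4,6], where the replicon vanishes. The prediction of [1] is that typical states are gapped at lower free energy, and have one isolated zero mode at higher free energy.

The zero mode was first found in the SK model [7]. It has been studied with cavity and replica methods [8,9], including recent quenched replica computations [10], and numerically [11]. Rigorous work has treated annealed counts and their determinant [12,13,14], states at upper deviations of the free energy [14,15], marginality at equilibrium in spherical models [16], and the equilibrium Gardner transition [17]. To our knowledge, none of it shows that the excited Ising TAP states of a typical sample are marginal.

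We prove this for every $p\geq 3$ and every temperature, throughout the predicted range of the parameter $u$ conjugate to the free energy [5]. For large $p$, within the ranges specified in Theorem 4, we prove both sides of the predicted transition.

The guiding idea comes from physics: states that can be continued must obey the SUSY Ward identities (see [8,9] and the references there). Two obstacles prevent this from being a proof. A first moment cannot discard atypical states when the quenched complexity is unknown. Also, the reweighting caused by new spins depends on the unknown overlaps between states. We remove the first obstacle by a cavity construction valid for all gapped states at once. We remove the second by a correlation inequality, which shows that no arrangement of overlaps reweights more strongly than the one-step Ansatz.

Sec. II defines the model and the Gardner point. Sec. III states the results, and Sec. IV proves marginality. Sec. V solves the variational problem at large $p$, and Sec. VI deduces the spectrum. Sec. VII concludes. The random matrix and Kac–Rice estimates are in Appendices A and B.

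## II. Model

Let $\xi(q)=\sum_{p\ge2}\beta_p^2q^p$ be a nonzero polynomial, and let
$$H(m)=\sum_p\beta_pN^{(1-p)/2}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}m_{i_1}\cdots m_{i_p},$$
with independent standard Gaussian couplings. The temperature is absorbed in $\xi$. The *pure model* has $\xi=\beta^2q^p/2$ with $p\ge3$. We allow repeated indices, as is customary in the mathematical literature. Throughout,
$$m=\tanh y,\quad T=1-m^2,\quad t=1-q,\quad \lambda=\xi'(q),\quad a=\xi''(q),\quad b=at.$$

### A. The one-step solution and the Gardner point

The one-step law of the local field is
$$\nu_{u,q}(dy)\propto\cosh^u(y)\,e^{-y^2/2\lambda}dy .$$
Our $u$ is the parameter called $m=-u$ in [1]. Smaller $u$ selects higher free energies. Put
$$\bar q(u,q)=\langle m^2\rangle_{\nu_{u,q}},\qquad\psi(u,q)=a\langle T^2\rangle_{\nu_{u,q}}.$$
The one-step equation is $q=\bar q$, and its replicon is $1-\psi$. Call $q\in(0,1]$ *$u$-admissible* if
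$$q\le\bar q(u,q)\quad\text{and}\quad\psi(u,q)\le1 .$$
Let $u_G$ be the infimum of the $u\ge0$ for which an admissible $q$ exists.

**Proposition 1.** For any mixture, no $q$ is $0$-admissible. In the pure model $u_G>0$. Moreover $u_G\le1$ if and only if $q=\bar q(1,q)$ has a positive solution, that is, at and below the dynamical temperature. In that case, for $u_G\le u\le1$:

- there is exactly one admissible solution $q_u$ of $q=\bar q$;
- $\psi(u,\cdot)$ decreases on $[q_u,1]$;
- $\psi(u,q_u)=1$ at $u=u_G$, and $\psi(u,q_u)<1$ for $u>u_G$.

*Proof.* At $u=0$, the Gaussian Poincaré inequality and $\lambda\le qa$ give $\bar q<\lambda\langle T^2\rangle\le q\psi$. This proves the first claim.

Consider the pure model with $u\le1$. Since $\bar q\le C\lambda$, admissible $q$ stay away from zero. The admissible pairs thus form a compact set, and $u_G>0$. Differentiation gives
$$\partial_\lambda\bar q=\langle T^2\rangle-2(1-u)\langle m^2T\rangle-\tfrac12u(1-u)\operatorname{Var}(m^2),\tag{1}$$
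$$\lambda\partial_\lambda\log\langle T^2\rangle=-\tfrac12\big((4-u)\langle my\rangle_{\nu_{u-4,q}}+u\langle my\rangle_{\nu_{u,q}}\big).$$
Thus $\partial_q\bar q\le\psi$, with equality at $u=1$. Both averages of $my$ increase with $\lambda$, so $\log\psi$ is strictly concave in $\log\lambda$. Also $\psi\to0$ as $q\to0$.

Let $q$ be admissible. Then $\psi>1$ somewhere in $(0,q)$, since otherwise $\bar q<q$. Hence $\psi$ and $\bar q-q$ decrease strictly on $[q,1]$. As $\bar q(u,1)<1$, existence and uniqueness of $q_u$ follow.

Increasing $u$ strictly increases $\bar q$ and strictly decreases $\psi$. This preserves admissibility and gives $\psi(u,q_u)<1$ for $u>u_G$. If $\psi(u_G,q_{u_G})<1$, a slightly smaller $q$ would satisfy both inequalities strictly, contradicting the minimality of $u_G$. Finally, the largest positive solution at $u=1$ has $\psi=\partial_q\bar q\le1$, so it is admissible. ∎

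## III. TAP states of a typical sample

For $m\in(-1,1)^N$, brackets denote averages over sites, and $q=\langle m^2\rangle$. The functional $F=-\beta F_{\rm TAP}$ is
$$F(m)=H(m)+N\Xi(q)+\sum_is(m_i),\qquad \Xi(q)=\tfrac12\big(\xi(1)-\xi(q)-t\xi'(q)\big),$$
where $s(m)=\log2\cosh y-my$. A *state* is a local maximum $m\ne0$ of $F$ that satisfies Plefka's condition [18],
$$x(m)=1-a\langle T^2\rangle\ge0 .$$
Let $e_1\le e_2\le\cdots$ be the eigenvalues of $A=-\nabla^2F(m)$. Write $Z_u(\mathcal P)=\sum e^{uF(m)}$ for the sum over the states with property $\mathcal P$, and $Z_u$ for the sum over all states. The abbreviation *w.o.p.* means with probability at least $1-e^{-cN}$, for some $c>0$ and all large $N$.

**Theorem 2.** Fix any mixture, $u\ge0$, and a compact set $Q\subset(0,1]$ containing no $u$-admissible point. For every $\varepsilon>0$ there is $c>0$ such that w.o.p.
$$Z_u(q\in Q,\ e_1\ge\varepsilon)\le e^{-cN}Z_u(\operatorname{dist}(q,Q)<\varepsilon).$$

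**Corollary 3.** Consider either

1. the pure model, with any $p\ge3$, any $\beta>0$ and $0\le u<u_G$; or
2. any mixture with $\xi''(0)\ne1$, and $u=0$.

For every $\varepsilon>0$ there is $c>0$ such that w.o.p. $Z_u(e_1\ge\varepsilon)\le e^{-cN}Z_u$.

*Proof.* By Proposition 1 and Theorem 2, it suffices to bound $q$ away from zero on all states. If $\xi''(0)>1$, use $\xi''(0)t^2\le a\langle T^2\rangle\le1$. If $\xi''(0)<1$, use the TAP equation $\nabla H=y+bm$. For any fixed $\varepsilon'>0$, it gives w.o.p.
$$(1+b)\|m\|^2\le m\cdot\nabla H\le\big(2\sqrt{\xi''(0)}+\varepsilon'+C\sqrt q\big)\|m\|^2 .$$
For small $\varepsilon'$ this excludes small $q$. ∎

For the converse, let $Z_u^*$ be the sum restricted to the *window* $1-q\le2/\xi''(1)$. The function $\Phi$ below is defined in Sec. V.

**Theorem 4.** Fix $\beta>0$ in the pure model. Then $u_G\sim\sqrt{6\log p/(\beta^2p)}$ as $p\to\infty$. For all large $p$ and every $u\in[0,p^{-1/4}]\setminus\{u_G\}$, we have $N^{-1}\log Z_u^*\to\Phi(u)>0$ in probability. Moreover, there is $\varepsilon_0>0$ with the following properties.

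(a) If $u>u_G$, then w.o.p. all but an exponentially small fraction of $Z_u^*$ comes from states with $e_1\ge\varepsilon_0$. The limit is the SUSY value: with $q=q_u$ and $z$ standard Gaussian,
$$\Phi(u)=\log\mathbb E(2\cosh\sqrt\lambda z)^u+u\Xi(q)-\tfrac12u^2\big(q\xi'(q)-\xi(q)\big).$$

(b) If $u<u_G$, then for every $\varepsilon>0$, w.o.p. all but an exponentially small fraction of $Z_u^*$ comes from states with
$$e_1<\varepsilon,\qquad e_2\ge\varepsilon_0,\qquad x\ge\varepsilon_0 .$$

## IV. Marginality above the Gardner threshold

We now prove Theorem 2. Write $F=U+\sum_i s(m_i)$ and $A=D+K$, where $K=-\nabla^2U$, $T=\operatorname{diag}(T_i)$ and $D=T^{-1}$. Let $\operatorname{tr}=N^{-1}\operatorname{Tr}$.

Let $\Omega_0$ be the event that $\|\nabla^jU\|\le LN^{1-j/2}$ on the ball $\|m\|\le\sqrt N$, for $j=1,2,3$. The standard net bound for Gaussian tensors gives $\mathbb P(\Omega_0)\ge1-e^{-N}$ for a large constant $L$.

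On $\Omega_0$, at a critical point,
$$F(m)-F(m+v)=\sum_iI_i(v_i)+\tfrac12v^\top Kv+O(L\|v\|^3/\sqrt N),\tag{2}$$
where $I_i(v)=s(m_i)+s'(m_i)v-s(m_i+v)$. We have $I_i(-m_i)=\log\cosh y_i$. Since $s''=-1/(1-m^2)$, for small $\eta$,
$$2I_i\ge v^2;\qquad 2I_i\ge\frac{v^2}{T_i+2\eta}\ \text{ if }|v|\le\eta;\qquad 2I_i\le(1+4\eta)D_iv^2\ \text{ if }|v|\le\eta T_i.\tag{3}$$

When $A\succ0$, put $M=K-KA^{-1}K$. Then $TM=A^{-1}K$ and $K(1-TM)=M$. Completing the square gives, for all vectors $z,w$,
$$(z+w)^\top K(z+w)+w^\top Dw=z^\top Mz+(w+TMz)^\top A(w+TMz).\tag{4}$$

The constants $c,C$ depend only on $\xi,u,Q,\varepsilon$. We choose, in this order, a large $r$, a small $\eta$ and a small $\bar\delta$. Constants in $O(\cdot)$ may also depend on $r$. The next two lemmas are proved in Appendix A.

**Lemma 5.** There are $x_0,C>0$ with the following property. For all small $\eta$ and $\bar\delta$, there are $0<\delta_1<\dots<\delta_{j_0}\le\bar\delta$ and an event $\Omega\subset\Omega_0$, of probability at least $1-2e^{-N}$, on which:

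(i) $|\operatorname{tr}(A-i\eta)^{-1}-t|\le C\eta$ at every $m$ with $x(m)\ge x_0$.

(ii) Every state with $e_1\ge\varepsilon$ has $x\ge2x_0$. It also has a *scale* $n=\lfloor\delta_jN\rfloor$ and a set $S_0$, with $|S_0|\le\eta^2n$, such that
$$\|M_{S'S}\|\le C\eta\quad\text{whenever } |S|,|S'|\le n/\eta^3\text{ and } S\cap S_0=\emptyset.\tag{5}$$
At scale $n$, the *label* $(j,S_0,(\lfloor m_i/\eta\rfloor)_{i\in S_0})$ takes at most $e^{\eta n}$ values.

**Lemma 6.** On $\Omega$, let $m$ be such a state. Let $|B|\le n$, $\|v\|\le r\sqrt n$ and $m+v\in[-1,1]^N$. Put $z=v1_{B\setminus S_0}$, and let $d_0$ be the restriction of $v$ to $\{i\in S_0: i\in B\text{ or }|v_i|>\eta\}$. Then
$$F(m)-F(m+v)\ge\sum_{i\in B}I_i(v_i)+c\|v-z+TMz\|^2-C\eta\|v\|^2-C\|v\|\|d_0\|.\tag{6}$$
In particular, two distinct states with the same label are more than $r\sqrt n$ apart.

### A. Removing a block of spins

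Fix a scale $n$ and a set $B$ of $n$ sites. Let $F^B$ be the restriction of $F$ to $\{m_B=0\}$. It depends only on the *cavity couplings*, those with no index in $B$. For $\hat m$ with $\hat m_B=0$, put
$$h(\hat m)=\nabla_BH(\hat m),\qquad \mathcal L(h)=\sum_{i\in B}\log\cosh h_i .$$
The fields $h_i$, $i\in B$, are independent of each other and of the cavity couplings. Each has covariance $\xi'(\hat m\cdot\hat m'/N)$.

Let $\mathcal C_0$ be the set of local maxima $\hat m$ of $F^B$ that satisfy, with $A^B=-\nabla^2F^B(\hat m)=D+K^B$:

- **(C1)** $F^B(m')\le F^B(\hat m)-c_1\|m'-\hat m\|^2+\sqrt\eta\,n$ whenever $\|m'-\hat m\|\le r\sqrt n/2$.
- **(C2)** $x(\hat m)\ge x_0$ and $\operatorname{dist}(q(\hat m),Q)\le\eta$.
- **(C3)** $\|K^B\|\le L$ and $|N^{-1}\operatorname{Tr}(A^B-i\eta)^{-1}-t(\hat m)|\le C_1\eta$.

The constants $c_1,C_1$ are supplied by the next proof and do not depend on $r$. The set $\mathcal C_0$ is almost surely finite, because nonzero critical points are almost surely nondegenerate [19]. Using only the cavity couplings, choose a maximal subset $\mathcal C$ whose points are more than $r\sqrt n/2$ apart.

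**Lemma 7.** On $\Omega$, every state $m$ with $q\in Q$, $e_1\ge\varepsilon$ and scale $n$ has an image $\hat m\in\mathcal C$ such that $\|\hat m-m\|\le C\sqrt n$ and
$$\|h(\hat m)-y_B\|=O(\eta^{1/4}\sqrt n),\qquad F(m)=F^B(\hat m)+\mathcal L(h(\hat m))+O(\eta^{1/4}n).$$
Each point of $\mathcal C$ has at most $e^{\eta n}$ preimages.

*Proof.* Put $z=-m1_{B\setminus S_0}$. Define $v^*_i=-m_i$ on $B$, and
$$v_i^*=-T_i(Mz)_i\,1_{|(Mz)_i|\le\eta}\qquad(i\notin B).$$
At most $Cn/\eta^2$ entries of $Mz$ exceed $\eta$ in modulus. So (5) gives $\|v^*-z+TMz\|=O(\eta\sqrt n)$. Apply (2), the upper bound in (3), and (4) with $w=-TMz$. Since $z^\top Mz=O(\eta n)$,
$$F^B(m+v^*)\ge F(m)-\mathcal L(y_B)-O(\eta n).$$
On the other hand, (6) gives, for $v_B=-m_B$ and $\|v\|\le r\sqrt n$,
$$F^B(m+v)\le F(m)-\mathcal L(y_B)-c\|v-v^*\|^2+O(\eta n).$$

Maximize $F^B$ over this region. The maximizer lies in the open cube, because $s'$ is infinite at $\pm1$. It is within $O(\sqrt{\eta n})$ of $m+v^*$, and $\|v^*\|\le C\sqrt n$. For large $r$ it is therefore a local maximum satisfying (C1). It satisfies (C2) when $\bar\delta$ is small. It satisfies (C3) by Lemma 5(i), since deleting $n$ rows and columns changes the trace of the resolvent by $O(n/\eta)$.

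Let $\hat m\in\mathcal C$ be within $r\sqrt n/2$ of the maximizer. Apply (C1) at both points. They are then $O(\eta^{1/4}\sqrt n)$ apart, and their values of $F^B$ differ by at most $\sqrt\eta\,n$.

Since $\nabla U(m)=y$ and $h(\hat m)=\nabla_BU(\hat m)$, Taylor's formula gives
$$h(\hat m)-y_B=-\big(K(z-TMz)\big)_B+O(\eta^{1/4}\sqrt n)=-(Mz)_B+O(\eta^{1/4}\sqrt n).$$
Now (5) proves both estimates. Two preimages of one point are within $2C\sqrt n\le r\sqrt n$ of each other, so they have different labels. ∎

### B. Adding the block back

**Lemma 8.** Given the cavity couplings, each $\hat m\in\mathcal C$ is *good* with probability at least $1-e^{-c\eta^4N}$. On $\Omega_0$, the good points give distinct states $m'$ with
$$\operatorname{dist}(q(m'),Q)<\varepsilon,\qquad F(m')\ge F^B(\hat m)+\mathcal L(h(\hat m))-O(\eta n).$$

*Proof.* Evaluate all quantities at $\hat m$. Let $z=\tanh h$, $X=\nabla^2_{B^cB}H$ and $Y=\nabla^2_{BB}H$. Let $P$ project $\mathbb R^{B^c}$ onto $\hat m^\perp$.

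The matrix $PX$ is independent of $h$ and has independent $N(0,aP/N)$ columns. Given $h$, the vector $g=PXz$ therefore has law $N(0,a\|z\|^2P/N)$. Put
$$\Theta=\operatorname{Re}(A^B-i\eta)^{-1},\qquad w=\Theta g .$$
Since $A^B\succeq0$, we have $0\preceq\Theta\preceq1/\eta$ and $\Theta A^B\Theta\preceq\Theta$. By (C3),
$$\|D\Theta\|\le C/\eta,\qquad\operatorname{Tr}\Theta\ge N(t-C\eta),\qquad\operatorname{Tr}\Theta^2\le\eta^{-1}\operatorname{Im}\operatorname{Tr}(A^B-i\eta)^{-1}\le CN .$$

Call $\hat m$ good if
$$\|(1-P)X\|+\|Y\|\le\eta,\quad\|w\|\le C\sqrt n,\quad g\cdot w\ge b\|z\|^2-C\eta n,\quad\|(Dw)1_{|Dw|>\eta}\|\le\eta\sqrt n .$$
The first expression has mean $O(\sqrt{n/N})$. For the next two, use the trace bounds. The last is at most twice the distance from $Dw$ to the cube $[-\eta/2,\eta/2]^{B^c}$, and this distance has mean square $O(n^2/(N\eta^6))$. Gaussian concentration now gives the stated probability for small $\bar\delta$.

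Test $F$ at $\hat m+z+w1_{|Dw|\le\eta}$. We have $K_{BB}=b-Y$ and $K_{B^cB}=-X$. Also $w^\top Dw\le g\cdot w+L\|w\|^2=O(n)$. Taylor's formula and (3) bound the value below by
$$F^B(\hat m)+\mathcal L(h)-\tfrac12\big(w^\top A^Bw-2g\cdot w+b\|z\|^2\big)-O(\eta n).$$
The bracket is at most $b\|z\|^2-g\cdot w\le C\eta n$. This is the cancellation of the Onsager term.

Now maximize $F$ over $\|m'_{B^c}-\hat m\|\le r\sqrt n/4$, with $m'_B$ unrestricted. For large $r$ this region contains the test point. Where the constraint is an equality, (C1) and $\Omega_0$ give
$$F(m')\le F^B(\hat m)+\mathcal L(h)+n\big(\sqrt\eta-c_1r^2/16+Lr/4+L/2\big).$$
For large $r$ this is below the test value, so the maximizer is a local maximum. By (C2) it is a state with $q$ near $Q$. The regions attached to different points of $\mathcal C$ are disjoint. ∎

### C. The reweighting inequality

Put
$$\hat Z=\sum_{\hat m\in\mathcal C}e^{uF^B(\hat m)+u\mathcal L(h(\hat m))}.$$
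Given sets $E_{\hat m}\subset\mathbb R^B$ determined by the cavity couplings, let $\hat Z_E$ keep only the terms with $h(\hat m)\in E_{\hat m}$.

**Lemma 9.** Suppose each $1_{E_{\hat m}}$ is a nondecreasing function of $(|h_i|)_{i\in B}$. Then, given the cavity couplings,
$$\mathbb E[\hat Z_E/\hat Z]\le\max_{\hat m\in\mathcal C}\nu_{u,q(\hat m)}^{\otimes n}(E_{\hat m}).$$

*Proof.* Let $\pi_{\hat m}$ be the expected fraction of $\hat Z$ due to $\hat m$. These numbers sum to one. The left side equals $\sum\pi_{\hat m}P_{\hat m}(E_{\hat m})$, where $P_{\hat m}$ is the probability measure whose density relative to $\nu_{u,q(\hat m)}^{\otimes n}$ is proportional to
$$\rho(h)=\mathbb E[\hat Z^{-1}\mid h(\hat m)=h].$$

Write each field as a multiple of $h(\hat m)$ plus an independent Gaussian residual. Since $u\ge0$, $\hat Z$ is a sum of log-convex functions of $h$ and the residuals. Hence $\hat Z^{-1}$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa [20]), so $\rho$ is log-concave.

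Reversing all the fields at one site leaves $\hat Z$ unchanged. Thus $\rho$ is even in each coordinate, and so it is nonincreasing in each $|h_i|$. Under a product measure, a nondecreasing and a nonincreasing function have nonpositive covariance (Harris [20]). Hence $P_{\hat m}(E_{\hat m})\le\nu_{u,q(\hat m)}^{\otimes n}(E_{\hat m})$. ∎

*Proof of Theorem 2.* By compactness there is $\gamma>0$ such that every $q$ within $\gamma$ of $Q$ satisfies $\bar q\le q-2\gamma$ or $\psi\ge1+2\gamma$. With $q$ and $a$ evaluated at $\hat m$, take
$$E_{\hat m}=\Big\{\frac1n\sum_B\tanh^2h_i\ge q-\gamma,\quad\frac an\sum_B\cosh^{-4}h_i\le1+\gamma\Big\}.$$
Lemma 9 and Hoeffding's inequality give $\mathbb E[\hat Z_E/\hat Z]\le e^{-c_0n}$, with $c_0$ independent of $\eta$.

Let $\hat Z_{\rm bad}$ collect the points that are not good. Since $\hat Z\ge\sum e^{uF^B}$, the Cauchy–Schwarz inequality gives $\mathbb E[\hat Z_{\rm bad}/\hat Z]\le e^{Cn-c\eta^4N}$. This is exponentially small for small $\bar\delta$.

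Call $B$ *typical* for a state if the averages of $m_i^2$ and $T_i^2$ over $B$ are within $\eta$ of their averages over all sites. For each state, at least half of the sets $B$ are typical.

Let $Z_{n,B}$ be the weight of the states with $q\in Q$, $e_1\ge\varepsilon$ and scale $n$ for which $B$ is typical. Let $Z'=Z_u(\operatorname{dist}(q,Q)<\varepsilon)$. Plefka's condition and Lemma 7 put the cavity field of each such state in $E_{\hat m}$. Thus, on $\Omega$,
$$Z_{n,B}\le e^{O(\eta^{1/4}n)}\hat Z_E,\qquad Z'\ge e^{-O(\eta n)}(\hat Z-\hat Z_{\rm bad}).$$
For small $\eta$, Markov's inequality gives $Z_{n,B}\le e^{-c_0n/4}Z'$ w.o.p. Since always $Z_{n,B}\le Z'$, the expectation $\mathbb E[1_\Omega Z_{n,B}/Z']$ is exponentially small, uniformly in $B$. Here $0/0=0$. Average over $B$, sum over the $j_0$ scales, and apply Markov's inequality again. ∎

## V. The complexity at large p

From now on the model is pure, $k=p-1$ and $0\le u\le p^{-1/4}$. In this section $o(1)$ refers to $p\to\infty$, uniformly in $u$. In the window, $\lambda\sim\xi'(1)\asymp p$ and $a\sim\xi''(1)\asymp p^2$.

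For a law $\mu$ of $y$ with finite second moment, put $q=\langle m^2\rangle$, $x=1-a\langle T^2\rangle$ and $\Gamma=\langle my\rangle-\lambda t$. With $\operatorname{Ent}$ the differential entropy, define
$$\Sigma(\mu)=\operatorname{Ent}(\mu)-\tfrac12\log2\pi\lambda-\frac{\langle y^2\rangle}{2\lambda}+\frac{k\Gamma^2}{2pq\lambda},\qquad f(\mu)=\langle\log2\cosh y\rangle-\frac kp\Gamma+\Xi(q).$$
At a critical point $m\cdot\nabla H=pH$, so $F/N$ equals $f$ of the empirical law. Let $\mathcal M$ be the set of laws in the window with $x\ge0$, and put
$$\mathcal G_u=\Sigma+uf,\qquad\Phi(u)=\sup_{\mathcal M}\mathcal G_u .$$
We write $[\phi]=a\langle\phi\rangle$, and define
$$\ell=\frac{[myT]}\lambda,\qquad\mathcal B=\lambda-\frac b2-\frac\Gamma{2q}+\frac{[y^2T]}{2\lambda},\qquad\mathfrak s=\frac{(1-\ell)^2}{[m^2T]}-\frac{2\mathcal B}\lambda .$$
The quantity $\mathfrak s$ will control the isolated eigenvalue.

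**Proposition 10.** For large $p$, maximizers of $\mathcal G_u$ on $\mathcal M$ exist. Each satisfies
$$\Sigma>\tfrac12,\qquad\langle y^2\rangle<p^2,\qquad\mu(|y|\le p^{1/8})<p^{-1/4},\qquad t<1.8/\xi''(1).\tag{7}$$
If $u>u_G$, the only maximizer is $\nu_{u,q_u}$, and it has $x>0$ and $\mathfrak s>0$. If $u<u_G$, every maximizer has $x>0$ and $\mathfrak s=0$.

The rest of this section is the proof. We use
$$\int T\,dy=2,\quad\int T^2dy=\tfrac43,\quad\int T^3dy=\tfrac{16}{15},\quad\int m^2T\,dy=\tfrac23,\quad\int m^2T^2dy=\tfrac4{15}.$$

### A. Saddle point equations

When $\lambda\to\infty$, the density of $\nu_{u,q}$ is $\rho_0e^{o(1)|y|-y^2/2\lambda}$, with $\rho_0\asymp\lambda^{-1/2}e^{-u^2\lambda/2}$. So $q=1-1/\xi''(1)$ is admissible at $u=p^{-1/3}$, and $u_G\le p^{-1/3}$.

For $u\ge u_G$, we have $k\lambda\langle T^2\rangle\le q_u\le C\lambda$ at $q_u$, which forces $\lambda\to\infty$. Therefore $1-q_u\le(3/2+o(1))/a$. As $a\ge k\lambda\gg p$, this gives $a\sim\xi''(1)$, and $q_u$ lies in the window. The equation $\psi=1$ now gives $u_G^2\lambda\sim3\log p$, as stated in Theorem 4.

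For any $\mu\in\mathcal M$ we have $[T]\le2$. Splitting at $|y|=2\log p$ gives $[|y|^jT]=O(\log^jp)$. Hence $\ell=o(1)$. With $\alpha=\langle|y|\rangle$, we also get $f=\alpha/p+o(1)$.

Put $v=\operatorname{Var}|y|/\lambda$. The Gaussian bound on the entropy of $|y|$, together with $1-k/(pq)\sim1/p$, gives
$$\Sigma\le\log2+\tfrac12(\log v+1-v)-c(\alpha/p)^2+o(1).$$
This coercivity and upper semicontinuity give maximizers. The trial law $\nu_{u',q_{u'}}$ with $u'=p^{-1/4}$ has $\Sigma=\log2-o(1)$ and $f\ge0$. So every maximizer has $\alpha=o(p)$, $v=1+o(1)$ and $\Sigma=\log2-o(1)$. In particular $\mathcal B\sim\lambda$.

Put $\Delta=\Gamma-uq\lambda$ and $\theta=k\Delta/(pq\lambda)$, so that $\theta=o(1)$. Completing the square in $\Gamma$,
$$\mathcal G_u=\operatorname{Ent}-\tfrac12\log2\pi\lambda-\frac{\langle y^2\rangle}{2\lambda}+u\langle\log2\cosh y\rangle+\frac{k\Delta^2}{2pq\lambda}+u\Xi(q)-\frac{u^2kq\lambda}{2p}.$$
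At $\nu_{u,q_u}$ we have $\Delta=0$, and this reduces to the formula in Theorem 4(a).

Moving mass to large $|y|$ strictly relaxes both constraints. Hence there are Lagrange multipliers $\zeta\ge0$ for the window and $\kappa\ge0$ for $\langle T^2\rangle\le1/a$. Each vanishes unless its constraint is active. A maximizer has the form
$$\mu\propto e^{\theta my-\Lambda T-\kappa T^2}\nu_{u,q},\tag{8}$$
where differentiation in $q$ gives
$$\Lambda=\zeta-\frac{\kappa(p-2)}{qa}+\frac k{2q}\Big(\frac{\langle y^2\rangle}\lambda-1\Big)-\frac{p\theta\Delta}{2q}+\theta\lambda(1-u)-\Big(\theta+\frac u2\Big)a(t+uq).$$

Let $\sigma=\theta(m+yT)+2\Lambda mT+4\kappa mT^2$. Integration by parts gives
$$\langle y\phi\rangle=\lambda\langle\phi'+um\phi+\sigma\phi\rangle .$$
Taking $\phi=m$ shows that $\Delta=\lambda\langle m\sigma\rangle$. The choices $\phi=m,\ y,\ mT,\ yT$ then give, respectively,
$$\lambda\theta(1-\ell)=2\Lambda[m^2T]+4\kappa[m^2T^2],\tag{9}$$
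$$\Lambda(1-\ell)=\zeta+\theta\mathcal B+\kappa\Big(\frac{2[myT^2]}\lambda-\frac{p-2}{qa}\Big),\tag{10}$$
$$1-\ell=x+(2-u)[m^2T]-[mT\sigma],\tag{11}$$
$$2\mathcal B=\lambda(2-u)(1-\ell)-\Delta/q+[yT\sigma].\tag{12}$$
The choice $\phi=mT^2$ gives $[myT^2]/\lambda=[T^3]-(4-u)[m^2T^2]+[mT^2\sigma]$.

Substitute this and (12) in the right side of (10), and (11) in its left side. Use (9) and the identity $\theta[m\sigma]+\theta\Delta/q=a\langle m\sigma\rangle^2/q$. The result is
$$2\Lambda x=2\zeta+\min_{c\in\mathbb R}\,[(\sigma-cm)^2]+4\kappa\Big([T^3]-2[m^2T^2]-\frac{p-2}{2qa}\Big).\tag{13}$$

This identity is exact for every $p$. When $\zeta=\kappa=0$, it shows that every non-SUSY saddle point, meaning $(\theta,\Lambda)\ne(0,0)$, has $\Lambda x>0$. So the non-SUSY branch can reach $x=0$ only by merging with the SUSY branch.

### B. The crossing point

For large $p$, equations (9)–(11) give
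$$\Lambda=\zeta+2\Lambda[m^2T]+4\kappa[m^2T^2]+o(|\Lambda|+\kappa),\tag{14}$$
$$2[m^2T]=[T^2]+2\Lambda[m^2T^2]+4\kappa[m^2T^3]+o(1).\tag{15}$$
Write $a\mu(dy)=\varpi(y) e^{-\chi}dy$ with $\chi=\Lambda T+\kappa T^2$. Then $|\varpi'/\varpi|\le o(1)+|y|/\lambda$.

We use the following observation. If $\kappa>0$ and $\Lambda\ge-\kappa/2$, then $[T^2]=1$ and $e^{-\chi}$ increases with $|y|$ on $\{T\ge1/4\}$. Consequently $[m^2T^2]\ge c$.

*Step 1: either $\zeta=\kappa=0$ and $\Lambda\ge0$, or $\Lambda,\kappa=o(1)$.*

Suppose $\Lambda\ge0$. If $\kappa>0$, inserting (15) in (14) gives $c(\Lambda^2+\kappa)\le o(\Lambda+\kappa)$, so $\Lambda,\kappa=o(1)$. If $\kappa=0<\zeta$, then $[m^2T]=b-[T^2]\ge1-o(1)$, which contradicts (14).

Suppose $\Lambda<0$. The observation and (14) imply $\kappa\le C|\Lambda|$. Integration by parts gives
$$2\Lambda[m^2T]+4\kappa[m^2T^2]=\int\varpi\,(T+m\varpi'/\varpi)(1-e^{-\chi})\,dy .$$
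Where $\chi>0$ we have $T\ge1/C$, so the integrand is nonnegative. Elsewhere,
$$0\le e^{-\chi}-1\le e^{-\chi}(1-e^{-|\Lambda|T}).$$
Thus (14) yields
$$(1-o(1))|\Lambda|\le[T(1-e^{-|\Lambda|T})]\le|\Lambda|[T^2]\le|\Lambda|.$$
Hence $[T^2]=1-o(1)$. Since $[T]\le2$, also $[T^21_{T\ge1/4}]\ge1/2-o(1)$. Near equality in the middle inequality now forces $\Lambda=o(1)$, and so $\kappa=o(1)$.

*Step 2: in all cases $\zeta=\kappa=0$ and $\Lambda\ge0$.*

Suppose $\Lambda,\kappa=o(1)$. Then the moments $[m^{2i}T^j]$, $j\ge1$, are asymptotic to $\varpi(0)\int m^{2i}T^jdy$. So $b\le3/2+o(1)$ and $\zeta=0$. If $\kappa>0$, then $x=0$ and $\varpi(0)\to3/4$. The last bracket in (13) then tends to $2/5$, a contradiction. Hence $\kappa=0$, and (13) gives $\Lambda\ge0$.

*Step 3: the two branches.*

If $\Lambda=0$, then $\theta=0$ by (9). So $\mu=\nu_{u,q}$ with $q$ admissible, which means $u\ge u_G$ and $q=q_u$. Equations (11) and (12) give $\mathfrak s=(1-\ell)x/[m^2T]$, which is positive for $u>u_G$.

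If $\Lambda>0$, then $x>0$ by (13), and $\theta\sim\Lambda/\lambda$ by (10). Multiplying (9) and (10) gives $\mathfrak s=0$. Also $2[m^2T]=1+o(1)$ by (14), so $b\le3/2+o(1)$.

In both cases $\mu$ is a tilt of $N(0,\lambda)$ that is nondecreasing in $|y|$. This completes the proof of (7).

*Step 4: $\Lambda>0$ implies $u<u_G$.*

Suppose instead that $u\ge u_G$. The tilt in (8) increases with $|y|$, so $q>\bar q(u,q)$. Throughout the window $\rho_0$ varies by a factor $1+o(1)$, so $a\rho_0\le3/4+o(1)$ there. By (1) and $\int(T^2-2m^2T)dy=0$, we have $\partial_q\bar q=o(1)$ in the window. Therefore $q>q_u$, and Proposition 1 gives $\psi(u,q)\le1$.

By Jensen's inequality and $\Lambda\sim\lambda\theta$, the normalization $\langle e^{\theta my-\Lambda T}\rangle_{\nu_{u,q}}$ is at least one. Hence
$$1+o(1)=2[m^2T]\le\big(\tfrac32+o(1)\big)\int m^2Te^{o(1)|y|-\Lambda T}dy .$$
This forces $\Lambda=o(1)$ and $\varpi(0)\to3/4$. Taking $c=\theta$ in (13) gives $x\le(2/5+o(1))\Lambda$. But then
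$$\psi(u,q)\ge[T^2e^{\Lambda T-\theta my}]\ge1-x+\big(\tfrac45+o(1)\big)\Lambda>1,$$
a contradiction. Proposition 10 follows. ∎

## VI. Supersymmetry and the spectrum of the Hessian

Fix a large $p$. We may take $L=p^5$ in $\Omega_0$. On that event, states have $\langle y^2\rangle\le L^2$. The set $\mathcal M_L=\mathcal M\cap\{\langle y^2\rangle\le L^2\}$ is weakly compact, and $f,x,\mathfrak s$ are continuous on it. The next two lemmas are proved in Appendix B.

**Lemma 11.** For every $x_1>0$ there is $\varepsilon_0>0$ with the following property, uniformly in $m$. Condition on $\nabla F(m)=0$, where the empirical law of $y$ lies in $\mathcal M_L$ and $x\ge x_1$. Then w.o.p. $e_2\ge\varepsilon_0$. If also $\mathfrak s\ge x_1$, then w.o.p. $e_1\ge\varepsilon_0$.

**Lemma 12.** (i) For closed $\mathcal F\subset\mathcal M_L$, the states with empirical law in $\mathcal F$ satisfy
$$\mathbb E[1_{\Omega_0}Z_u(\mathcal F)]\le\exp\big(N\sup_{\mathcal F}\mathcal G_u+o(N)\big).$$
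Restricting to a property whose conditional probability, given $\nabla F(m)=0$, is at most $e^{-cN}$ gains a factor $e^{-cN/2}$.

(ii) Let $\mu$ have a density with Gaussian tails, and satisfy (7), $x>0$ and $\mathfrak s>0$. For every $\gamma>0$, w.o.p. $Z_u^*\ge e^{N(\mathcal G_u(\mu)-\gamma)}$.

*Proof of Theorem 4.* For $u>u_G$, Lemma 12(ii) applies directly to the maximizer.

For $u<u_G$, a maximizer has $\mathfrak s=0$. The functions $1,T,my,myT,y^2T,m^2T$ are linearly independent. So we can multiply its density by an even factor, uniformly close to one, that preserves the first five moments and lowers the sixth. This makes $\mathfrak s>0$ and changes $\mathcal G_u$ arbitrarily little.

In both cases $Z_u^*\ge e^{N(\Phi(u)-\gamma)}$ w.o.p. Lemma 12(i) gives the matching upper bound. It also shows that states outside any neighbourhood of the compact set of maximizers have exponentially small relative weight.

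In a small such neighbourhood, $x$ is bounded below and $t<1.9/\xi''(1)$. If $u>u_G$, $\mathfrak s$ is bounded below as well. Lemmas 11 and 12(i) give (a), and the bounds on $e_2$ and $x$ in (b). The bound on $e_1$ in (b) is Theorem 2 with $Q=[1-1.9/\xi''(1),1]$ and $\varepsilon$ small. ∎

## VII. Conclusion

On the high free-energy side of the Gardner point, gapped TAP states are exponentially subdominant in a typical sample, for every $p\ge3$. The overlaps between states play no role in this conclusion. For large $p$, in the stated window and range of $u$, the threshold is sharp and the soft mode is isolated, as predicted in [1].

For small $p$, our result is a comparison between weights. We do not prove there that the number of states is exponential, that the soft mode is isolated, or that gapped states dominate for $u>u_G$. All results are stated at fixed $u$. The cluster complexity of [6] is not determined here.

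## Appendix A: Uniform stability analysis

*The resolvent at a fixed point.* Fix $m$ with $x(m)\ge0$. Let $W$ be a GOE matrix with off-diagonal variance $1/N$, and put
$$A^\circ=D+b-\sqrt aW .$$
The compression of $A$ to $m^\perp$ has the law of that of $A^\circ$, and is independent of $\nabla H(m)$. We couple the compressions to be equal, so that $A-A^\circ$ has rank at most two.

Put $R=(A-i\eta)^{-1}$, $K_\eta=K-i\eta$ and
$$M_\eta=D-DRD=K_\eta(1+TK_\eta)^{-1}.$$
Define $R^\circ$ and $M_\eta^\circ$ in the same way from $A^\circ$. Since $(1+TK_\eta)^{-1}=1-RK_\eta$, the matrices $M_\eta$ and $R=T-TM_\eta T$ are bounded, Lipschitz functions of $(T,K)$ for bounded $K$. The constants depend on $\eta$ but not on $D$.

Let $\omega=b-i\eta-a\,\mathbb E\operatorname{tr}R^\circ$, so that $\operatorname{Im}\omega\le-\eta$. Gaussian integration by parts gives
$$(D+\omega)\mathbb ER^\circ=1+a\,\mathbb E\big[(\operatorname{tr}R^\circ-\mathbb E\operatorname{tr}R^\circ)R^\circ+N^{-1}(R^\circ)^2\big].$$
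By the Poincaré inequality, $\operatorname{Var}\operatorname{tr}R^\circ=O_\eta(N^{-2})$. Also $\|R^\circ D\|$ has bounded moments. Hence, in operator norm and up to $O_\eta(1/N)$,
$$\mathbb ER^\circ=(D+\omega)^{-1},\qquad\mathbb EM_\eta^\circ=\bar M:=\omega D(D+\omega)^{-1}.$$

Put $J=a\langle|D+\omega|^{-2}\rangle$. Using $b=a\langle D^{-1}\rangle$, we get, up to $O_\eta(1/N)$,
$$|\operatorname{Im}\omega|(1-J)=\eta,\qquad\omega\big(1-a\langle D^{-1}(D+\omega)^{-1}\rangle\big)=-i\eta .$$
Thus $J<1$. By Cauchy–Schwarz, $|a\langle D^{-1}(D+\omega)^{-1}\rangle|\le\sqrt{J(1-x)}$. Therefore
$$|\omega|\le\frac{4\eta}{\max(x,1-J)}.\tag{16}$$

For a deterministic matrix $V$ with $\|V\|_{\rm HS}\le1$, we claim that
$$\mathbb P\big(\Omega_0,\ |\operatorname{Tr}V(M_\eta-\bar M)|>C_\eta+\tau\big)\le4e^{-c_\eta\tau^2N}.\tag{17}$$
Indeed, on $\Omega_0$ this trace is a $C_\eta/\sqrt N$-Lipschitz function of the couplings. Extend its real and imaginary parts to Lipschitz functions on the whole space. Their medians are $O_\eta(1)$, because $M_\eta-M_\eta^\circ$ has rank at most two and $\operatorname{Tr}VM_\eta^\circ$ has bounded variance. Gaussian concentration gives (17).

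*Proof of Lemma 5.* Choose an $\ell^\infty$-net of $\{x\ge0\}$, of size $e^{C_\eta N}$, fine enough that $M_\eta$, $R$, $q$ and $x$ are approximated within $\eta$ on $\Omega_0$. Apply (17) with $V=T^2/\sqrt N$. Outside an event of probability $e^{-c_\eta N^2}$, at all net points,
$$|\operatorname{tr}R-\langle(D+\omega)^{-1}\rangle|\le\eta .$$
Together with (16), this proves (i) for any fixed $x_0>0$.

If $A\succeq\varepsilon$, then $\operatorname{Im}\operatorname{tr}R\le\eta/\varepsilon^2$. At the nearby net point we get $|\operatorname{Im}\omega|\le C\eta$. Hence $1-J\ge c$ and $|\omega|\le C\eta$ there. The inequality $1-x\le J(1+|\omega|)^2$ now gives $x\ge2x_0$, with $x_0$ independent of $\eta$. Moreover $\|\bar M\|\le C\eta$ at the net point, and $\|M-M_\eta\|\le C\eta$ at the state.

Suppose that some such state has $j_0$ pairs of sets $(S_j,S_j')$, all of size at most $\delta_0N$, with the $S_j$ disjoint and $\|M_{S_j'S_j}\|>C'\eta$. Take $C'$ large. Then there are unit vectors $v_j,v_j'$ with these supports, chosen from fixed nets, such that at the net point
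$$\operatorname{Re}\,v_j'^\top(M_\eta-\bar M)v_j>\eta\qquad(j\le j_0).$$
The $v_j$ are orthonormal, so $V=j_0^{-1/2}\sum_jv_jv_j'^\top$ has Hilbert–Schmidt norm one. For large $j_0$, (17) and a union bound show that this has probability at most
$$4\exp\big\{N\big(C_\eta+2j_0\delta_0\log(C_\eta/\delta_0)-c_\eta\eta^2j_0/4\big)\big\}.$$
Taking $j_0$ large and $\delta_0$ small makes this at most $e^{-2N}$.

Choose $\delta_{j_0}\le\min(\bar\delta,\eta^3\delta_0)$. Then choose $\delta_{j_0-1},\dots,\delta_1$ successively, each sufficiently small relative to the one chosen before.

Given a state, start with $j=1$ and $S_0=\emptyset$. If (5), with constant $C'$, fails at scale $j$, add the offending $S$ to $S_0$ and pass to $j+1$. By the preceding bound, the procedure stops at some $j\le j_0$. At that point $|S_0|\le\eta^{-3}N\sum_{i<j}\delta_i$. The separation of the scales gives the bounds on $|S_0|$ and on the number of labels. ∎

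*Proof of Lemma 6.* Let $z'$ be the restriction of $v$ to $\{i\notin B\cup S_0:|v_i|>\eta\}$. The support of $z+z'$ has size at most $n+r^2n/\eta^2\le n/\eta^3$, so (5) applies to it.

On the sites outside $B$ with $|v_i|\le\eta$, write $v_i=w_i+d_i$ with $w_i=v_iT_i/(T_i+2\eta)$. Then
$$\frac{v_i^2}{T_i+2\eta}=D_iw_i^2+\frac{d_i^2}{2\eta},\qquad v=z+z'+w+d+d_0 .$$
Replacing $v$ by $z+z'+w$ in $v^\top Kv$ costs at most $2L\|v\|(\|d\|+\|d_0\|)$. Also $2L\|v\|\|d\|\le\|d\|^2/4\eta+4L^2\eta\|v\|^2$. So (2)–(5) give
$$2\Big(F(m)-F(m+v)-\sum_BI_i\Big)\ge\|z'\|^2+\varepsilon\|w+TM(z+z')\|^2+\frac{\|d\|^2}{4\eta}-C\eta\|v\|^2-C\|v\|\|d_0\|.$$
Now (6) follows from
$$v-z+TMz=(z'-TMz')+\big(w+TM(z+z')\big)+d+d_0 .$$

For two distinct states with the same label within distance $r\sqrt n$, take $B=\emptyset$. Then $d_0=0$, and (6) says that each has a strictly larger value of $F$ than the other. This is impossible. ∎

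The same proof, with $z=z'=d_0=0$, does not use (5). It shows that on $\Omega_0$ distinct critical points with $e_1\ge\varepsilon$ are at distance at least $c(\varepsilon)>0$.

## Appendix B: The isolated eigenvalue and the Kac–Rice count

*Proof of Lemma 11.* By the Sudakov–Fernique inequality, we may replace $v^\top Wv$ on the unit sphere by $2g\cdot v/\sqrt N$, with $g$ standard Gaussian. Completing the square, with $\tau=x/2$, gives
$$\mathbb Ee_1(A^\circ)\ge b+\tau-a\langle(D-\tau)^{-1}\rangle\ge x^2/4 .$$
So w.o.p. $A^\circ\succeq x_1^2/8$. Interlacing gives the bound on $e_2$.

On this event write $G=(A^\circ)^{-1}=T-TM^\circ T$. We have $\|M^\circ-M^\circ_\eta\|\le C\eta$ w.o.p., and $\|\mathbb EM^\circ_\eta\|\le C\eta$ by (16). By concentration, for deterministic unit vectors $v,v'$, the form $v^\top M^\circ v'$ is smaller than any fixed constant w.o.p.

The inverse of the compression of $A$ to $m^\perp$ is
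$$\Pi=G-\frac{Gmm^\top G}{m^\top Gm}.$$
Homogeneity gives $\nabla^2H\,m=k(y+bm)$, and hence
$$Am=w+\big((p-2)b-2qa\big)m,\qquad w=Dm-ky .$$
Since $\|Tw\|=O(\sqrt N)$, we may replace $G$ by $T$ in the forms involving $m$ and $w$, with an error that is an arbitrarily small multiple of $N$.

The Schur complement $\mathcal S=m^\top Am-w^\top\Pi w$, divided by $N$, is therefore arbitrarily close to
$$k\langle my\rangle+\big((p-2)b-2qa\big)q-k^2\langle y^2T\rangle+\frac{(q-k\langle myT\rangle)^2}{\langle m^2T\rangle}=q^2a\,\mathfrak s .$$
If $\mathfrak s\ge x_1$, it follows that $A\succ0$. Finally,
$$A^{-1}=\Pi+\mathcal S^{-1}(m-\Pi w)(m-\Pi w)^\top$$
is bounded, because $\|\Pi w\|=O(\sqrt N)$. ∎

*The determinant.* Its exponential order is known in closely related settings [12,13]. We derive the uniform form needed here.

Let $A_\tau=D+\tau b-\sqrt{\tau a}\,W$ for $\tau\in[0,1]$, and let $\gamma_\tau=\mathbb E\operatorname{tr}(A_\tau-i\eta)^{-1}$. Integration by parts gives
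$$\frac d{d\tau}\frac1N\mathbb E\log|\det(A_\tau-i\eta)|=\frac{bt}2-\frac a2\operatorname{Re}(\gamma_\tau-t)^2+o(1).$$
The Plefka parameter of $A_\tau$ is at least $1-\tau$. Thus (16) and $J<1$ give $|\gamma_\tau-t|\le C\min(1,\eta/(1-\tau))$. Integrating,
$$\mathbb E\log|\det T(A^\circ-i\eta)|=N\big(bt/2+O(\eta)\big).$$
This logarithm is a $C_\eta$-Lipschitz function of standard Gaussian variables. A perturbation of bounded rank and norm changes it by $O_\eta(1)$.

Now use $|\det A|\le|\det(A-i\eta)|$, and let $\eta\to0$ after $N\to\infty$. Conditionally on the gradients at one or two points,
$$\mathbb E\big[1_{\Omega_0}|\det TA|^2\big]\le e^{Nbt+o(N)}.\tag{18}$$
With two points, the same argument uses the compression orthogonal to both. When $A\succeq\varepsilon$, we also have $\det A\ge(1+\eta^2/\varepsilon^2)^{-N/2}|\det(A-i\eta)|$. So in the situation of Lemma 11 with $\mathfrak s\ge x_1$, we get $\det TA\ge e^{Nbt/2-o(N)}$ with probability tending to one.

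*Proof of Lemma 12(i).* The gradient $\nabla H(m)$ has covariance $\lambda+a\,mm^\top/N$. Let $\phi_\lambda$ be the $N(0,\lambda)$ density. The density of the gradient at $y+bm$, multiplied by $e^{Nbt/2}$, equals
$$\mathcal I(y)=p^{-1/2}\exp\Big(\frac{Nk\Gamma^2}{2pq\lambda}\Big)\prod_i\phi_\lambda(y_i).$$
The Kac–Rice formula [19] in the variables $y$, together with (18), bounds the intensity of states by $e^{o(N)}\mathcal I(y)$. Cauchy–Schwarz gives the extra factor for an unlikely property.

Relative to the product measure $N(0,\xi'(1))^{\otimes N}$, the remaining exponent is upper semicontinuous on $\mathcal M_L$. Sanov's theorem and Varadhan's upper bound complete the proof. ∎

*Proof of Lemma 12(ii).* We use a second moment, as Subag did for spherical models [21], followed by concentration, as in Frieze's argument [22].

Let $\mathcal Y$ be the set of $y$ for which the finitely many averages occurring in $\Sigma,f,x,\mathfrak s$ and (7) are within $N^{-1/4}$ of their values under $\mu$. This set is invariant under sign changes of the coordinates. The law of large numbers under $\mu^{\otimes N}$ gives
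$$\mathcal J:=\int_{\mathcal Y}\mathcal I\,dy\ge e^{N\Sigma(\mu)-o(N)}.$$

Let $\mathcal N$ be $1_{\Omega_0}$ times the number of states with $y\in\mathcal Y$ and $e_1\ge\varepsilon_0$. Given $\nabla F(m)=0$, the event $\Omega_0$ still has probability tending to one. Indeed, the conditional mean of $H$ obeys the derivative bounds with constant $O(p^4)$. So does the centered part, by Anderson's inequality. Lemma 11 and the determinant bounds give $\mathbb E\mathcal N=e^{o(N)}\mathcal J$.

For pairs of distinct states, use the two-point Kac–Rice formula. By Cauchy–Schwarz and (18), the determinants contribute at most $e^{N(bt+b't')/2+o(N)}$. Put $q_{12}=m\cdot m'/N$.

*Far pairs.* Suppose $|q_{12}|\le1-p^{-1/2}$. The cross covariance of the two gradients has norm $O(p^2|q_{12}|^{p-2})$. Their marginal covariances are at least the identity, and $\|y+bm\|\le2p\sqrt N$. So their joint density is at most the product of the marginal densities times
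$$\exp\big(CNp^4|q_{12}|^{p-2}\big)\le\exp(Nq_{12}^2/4).$$
Averaged over the signs of the coordinates of $y'$, the last factor is at most $\sqrt2$. Far pairs therefore contribute at most $e^{o(N)}\mathcal J^2$.

*Near pairs.* Suppose $q_{12}>1-p^{-1/2}$, and put $d=\|m-m'\|/\sqrt N$. On $\Omega_0$ we have $d\ge c/\sqrt N$ and $\|y-y'\|\le Ld\sqrt N$.

Let $S$ be the set of sites where $y_i$ and $y_i'$ differ in sign or one of them has modulus at most $p^{1/8}$. By (7), $|S|\le3p^{-1/4}N$. Outside $S$, $|m_i-m_i'|\le e^{-p^{1/8}}|y_i-y_i'|$. Thus $m-m'$ is almost supported on $S$, and is almost orthogonal to $m$. In particular,
$$\operatorname{dist}(m',\mathbb Rm)^2\ge d^2N/2 .$$

Condition on $\nabla H(m)$. Orthogonally to $m$ and $m'$, the gradient at $m'$ has mean $\varrho\nabla H(m)$ and variance $\varsigma^2$ per coordinate, where
$$\varrho=\frac{\xi'(q_{12})}{\xi'(q)},\qquad\varsigma^2=\xi'(q')-\frac{\xi'(q_{12})^2}{\xi'(q)}\ge d^2 .$$
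Its two components in the plane of $m,m'$ are independent of the rest. Their conditional density is polynomially bounded in $N$. This holds because the gradients of a generic binary form of degree $p\ge3$ at two nonparallel points are nondegenerate, with a covariance determinant vanishing to finite order in the angle.

Since $|1-\varrho|\le2pd$, we have $\|y'-\varrho y\|\le2Ld\sqrt N$. The projection of this vector on the plane is therefore $c_1m+c_2m'$ with $|c_1|,|c_2|\le CL$. Up to a polynomial factor, the conditional density is at most
$$\prod_i\phi_{\varsigma^2}\big(y_i'-\varrho y_i-c_1m_i-c_2\tanh y_i'\big).$$
At polynomial cost, fix $d,\varrho,\varsigma,c_1,c_2$ on a grid of polynomially small mesh. Fix also $S$, and integrate over $y'$.

- For $i\notin S$, the map $y'\mapsto y'-c_2\tanh y'$ has derivative at least $1-1/p$ on the allowed half-line. The integral is at most $(1-1/p)^{-1}$.
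- The coordinates in $S$ lie in a ball of radius $Ld\sqrt N$. They contribute at most $(CL^2N/|S|)^{|S|/2}$.

Sum over $S$, and use $b't'=O(p^{-2})$. Near pairs contribute at most $\mathcal J\exp(CNp^{-1/4}\log p)$. For large $p$ this is at most $\mathcal J^2$, because $\Sigma(\mu)>1/2$.

*Nearly opposite pairs.* For even $p$, these reduce to the previous case and the diagonal by symmetry. For odd $p$, both states have $H/N\ge1/p$, while $H(-m')=-H(m')$. Hence $d=\|m+m'\|/\sqrt N\ge1/(2pL)$. The bounds on $\|y+y'\|$ and $\|y'-\varrho y\|$ then follow from $\|y\|,\|y'\|\le p\sqrt N$, with $p^8$ in place of $L$. The same argument applies to $(m,-m')$.

We have shown that $\mathbb E\mathcal N^2\le e^{o(N)}(\mathbb E\mathcal N)^2$. By the Paley–Zygmund inequality, with probability $e^{-o(N)}$ both $\Omega$ and $\mathcal N\ge e^{N\Sigma(\mu)-o(N)}$ hold.

On this event, at least $e^{N(\Sigma(\mu)-2\eta)}$ of these states share a label, with some scale $n\ge\lfloor\delta_1N\rfloor$. Apply Lemma 6 with $r=1$ and $B=\emptyset$. The balls of radius $\sqrt n/2$ around these states are disjoint. On each boundary sphere, $F$ is below its central value by at least $cn$.

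Changing the couplings by $\tau\sqrt N$ in Euclidean norm changes $F$ uniformly by at most $\tau\sqrt{\xi(1)}N$. For a small fixed $\tau$, each ball therefore still contains a local maximum. For small $\bar\delta$, this maximum is a state in the window, with $F/N\ge f(\mu)-\eta$.

By Gaussian isoperimetry, the couplings lie w.o.p. within $\tau\sqrt N$ of any given event of probability $e^{-o(N)}$. Taking $\eta$ small completes the proof. ∎
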